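# A local Adamjan–Arov–Krein theorem for generic multivariable nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, the least Hankel-norm error of a model of order $r$ is the $(r+1)$st Hankel singular value. We prove a nonlinear counterpart on input balls of sufficiently small radius $\rho$. It applies to analytic control-affine systems whose linearization is stable and minimal and has distinct Hankel singular values. No nonlinear model of order $r$ with continuous reachability and observability operators has error below $\max_{|s|\le\rho}\sigma_{r+1}(s)$, where $\sigma_{r+1}(\cdot)$ is the axis singular value function of the input-normal/output-diagonal realization. For generic systems with at least two inputs and two outputs, this bound is attained exactly, by a model obtained from the linear theory by solving $2r$ equations. The admissible radius is controlled by analyticity, gap and conditioning constants, and it need not shrink with the neglected singular value. In contrast with the linear theory, the identity fails on a nonempty open set of single-input systems, for every state dimension $n$ and every $1\le r<n$.

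## 1. Introduction

High-dimensional nonlinear systems are routinely replaced by reduced-order models (ROMs) for simulation and control design. Before choosing a reduction method, one would like to know how accurate a model of a given order can be.

For linear systems the answer is given by the Hankel singular values, which also underlie the balanced truncation of Moore [1]. Adamjan, Arov and Krein (AAK) [2] proved that the least Hankel-norm error at order $r$ is exactly $\sigma_{r+1}$, and Glover [3] constructed the optimal multivariable models. Scherpen [4] carried balancing over to nonlinear systems. Fujimoto and Scherpen [5, 6] introduced the *axis singular value functions* and identified the nonlinear Hankel norm with the supremum of the first one. Taylor series methods for computing these functions were proposed in [7, 8] and made scalable by Corbin, Sarkar, Scherpen and Kramer [9]. Corbin and Kramer [10] have since used them to build explicit ROMs.

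However, these works use the functions to rank states, and they do not determine the best error achievable at a given order. The error bounds for variants based on other Gramians, such as [11, 12], are upper bounds for particular methods. To our knowledge, no exact nonlinear analogue of the AAK formula is known for $r\ge1$.

There are two obstacles. First, the Hankel operator of a nonlinear ROM need not have finite rank. Topological substitutes for rank arguments go back to DeVore, Howard and Micchelli [13], but their antipodal argument pairs $u$ with $-u$ and does not detect the larger of the two values $\sigma_{r+1}(\pm s)$. Second, the optimal linear model comes from an all-pass dilation, which is a linear construction.

This paper shows that the axis singular value functions are nevertheless the exact optimal errors, for small inputs and generic systems with at least two inputs and two outputs. Section 2 collects the tools. Section 3 proves the lower bound, which needs no genericity, and constructs a model that attains it under two explicit conditions. Section 4 proves that these conditions are generic when there are at least two inputs and two outputs, and that the identity fails on an open set of single-input systems. Section 5 gives two examples, and Section 6 concludes.

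## 2. Preliminaries

Section 2.1 recalls nonlinear balancing. Section 2.2 defines the approximation problem and proves a degree lemma. Section 2.3 treats the linear problem.

### 2.1. Nonlinear balancing theory

Consider
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. We assume the following throughout.

**Assumption 1.** The maps $f,g,h$ are real analytic, with $f(0)=0$ and $h(0)=0$. The linearization $(A,B,C)$ is asymptotically stable and minimal, with Hankel singular values $\sigma_1>\dots>\sigma_n>0$.

We fix $1\le r<n$ and write $\sigma=\sigma_{r+1}$ and $\sigma_{n+1}=0$. The system is *odd* if $f$ and $h$ are odd and $g$ is even.

Let $\mathcal U=L_2((-\infty,0];\mathbb R^m)$ and $\mathcal Y=L_2([0,\infty);\mathbb R^p)$. The operator $\mathcal C$ maps $u\in\mathcal U$ to the state $x(0)$ reached from $x(-\infty)=0$. The operator $\mathcal O$ maps a state to its free output in $\mathcal Y$. The *Hankel operator* is $\mathcal H=\mathcal O\circ\mathcal C$.

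These operators are analytic near zero. Indeed, $(x,u)\mapsto\dot x-f(x)-g(x)u$ is analytic near zero from $H^1\times L_2$ to $L_2$, and $d/dt-A$ is invertible on the negative half-line. The implicit function theorem then applies to $\mathcal C$. The same argument with an initial condition applies to $\mathcal O$, and it also gives analytic dependence on parameters.

We write $\mathcal H=\mathcal H_1+\mathcal H_2+\cdots$ for the expansion into homogeneous terms, and likewise for other operators. The unit Schmidt pairs of $\mathcal H_1$ are $(v_i,w_i)$, so that $\mathcal H_1v_i=\sigma_iw_i$. We put $(v,w)=(v_{r+1},w_{r+1})$. For an analytic map $\mathcal F$ with $\mathcal F(0)=0$, the *scaled map* is
$$\mathcal F^s(\nu)=\mathcal F(s\nu)/s,\qquad \mathcal F^0=\mathcal F_1 .$$

The energy functions are $\mathcal E_c(x)=\frac12\min\{\|u\|^2:\mathcal C(u)=x\}$ and $\mathcal E_o(x)=\frac12\|\mathcal O(x)\|^2$.

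**Theorem 1** ([6, Thm. 8]). *There is a smooth change of coordinates $x=\Phi(z)$ near the origin such that*
$$\mathcal E_c(\Phi(z))=\tfrac12\sum_i z_i^2,\qquad \mathcal E_o(\Phi(z))=\tfrac12\sum_i z_i^2\sigma_i^2(z_i),\qquad \sigma_i(0)=\sigma_i.\tag{2}$$

The functions $\sigma_i(\cdot)$ are the axis singular value functions. The next lemma restates their connection with $\mathcal H$, which is due to [5].

**Lemma 1.** *For small $z$, the state $\Phi(z)$ is reached by a unique minimum-energy input $u^\star(z)$, which is smooth in $z$. The axis input $u_s=u^\star(s\mathbf e_{r+1})$ satisfies $\|u_s\|=|s|$, $\|\mathcal H(u_s)\|=|s|\sigma_{r+1}(s)$, and*
$$d\mathcal H(u_s)^*\mathcal H(u_s)=\big(\sigma_{r+1}^2(s)+s\,\sigma_{r+1}(s)\sigma_{r+1}'(s)\big)u_s.\tag{3}$$
*With a suitable sign for $(v,w)$, we have $u_s/s\to v$ as $s\to0$, and $\sigma_{r+1}'(0)=\langle w,\mathcal H_2(v)\rangle$.*

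*Proof.* Since $\mathcal C_1\mathcal C_1^*>0$, the equations $u=d\mathcal C(u)^*\pi$ and $\mathcal C(u)=x$ have a smooth local solution $(u,\pi)$. If $u'$ is another small input reaching $x$, Taylor's formula gives
$$\tfrac12\|u'\|^2-\tfrac12\|u\|^2=\pi^\top d\mathcal C(u)(u'-u)+\tfrac12\|u'-u\|^2\ge\big(\tfrac12-O(|\pi|)\big)\|u'-u\|^2 .$$
So $u$ is the unique minimizer, and differentiation gives $\pi=\nabla\mathcal E_c$.

On the axis, (2) shows that $\nabla\mathcal E_o$ equals $\nabla\mathcal E_c$ times the scalar in (3). Applying $d\mathcal C(u_s)^*$ proves (3). Dividing (3) by $s$ shows that the limit of $u_s/s$ is a unit eigenvector of $\mathcal H_1^*\mathcal H_1$ for $\sigma^2$. The last formula follows by differentiating $\sigma_{r+1}(s)=\|\mathcal H^s(u_s/s)\|$, because $v$ is a critical point of $\|\mathcal H_1\nu\|$ on the unit sphere. ∎

### 2.2. Reduced-order models and the optimal error

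Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ in $\mathcal U$.

**Definition 1.** A *ROM of order $r$ on $\mathcal B_\rho$* is a system $\dot{\hat x}=\hat f(\hat x,u)$, $\hat y=\hat h(\hat x)$ with state in $\mathbb R^r$, unique solutions, $\hat f(0,0)=0$ and $\hat h(0)=0$. We require that $\hat{\mathcal C}$ be defined and continuous on $\mathcal B_\rho$ with $\hat{\mathcal C}(0)=0$, and that $\hat{\mathcal O}$ be defined and continuous on $\hat{\mathcal C}(\mathcal B_\rho)$. Its *error* is the Hankel norm
$$\|\mathcal H-\hat{\mathcal H}\|_\rho=\sup_{0<\|u\|\le\rho}\frac{\|\mathcal H(u)-\hat{\mathcal H}(u)\|}{\|u\|}.$$

A ROM need not be smooth or control-affine, and it may depend on $\rho$. We compare the two quantities
$$\varepsilon_r(\rho)=\inf_{\text{ROMs of order }r}\|\mathcal H-\hat{\mathcal H}\|_\rho,\qquad \bar\sigma(\rho)=\max_{|s|\le\rho}\sigma_{r+1}(s).$$
The following lemma replaces the linear rank argument.

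**Lemma 2.** *Let a ROM of order $r$ have error at most $\gamma$ on $\mathcal B_\rho$. Let $D\subset\mathbb R^r$ be a closed ball about $0$. Let $j:D\to\mathcal B_\rho$ be $C^1$, with $\|j(\zeta)\|=|\zeta|$ and $\|\mathcal H(j(\zeta))\|\ge\gamma'|\zeta|$ for some $\gamma'>\gamma$.*

*(a) If $j_1:D\to\mathcal B_\rho$ is continuous and equals $j$ on $\partial D$, then $\|\mathcal H(u)\|\le\gamma\|u\|$ for some $u\in j_1(D)$.*

*(b) Let $j_a:D\to\mathcal B_\rho$, $0\le a\le1$, be a homotopy with $j_0=j$ and $\|\hat{\mathcal H}\circ j_a\|\ge\delta>0$ on $\partial D$. Then $\hat{\mathcal C}(j_1(D))$ contains every state that is joined to $0$ by a path along which $\|\hat{\mathcal O}\|<\delta$.*

*Proof.* Put $F=\hat{\mathcal C}\circ j$. If $F(\zeta)=0$, then $\hat{\mathcal H}(j(\zeta))=0$, so $\gamma'|\zeta|\le\gamma|\zeta|$. Thus $F$ vanishes only at $0$. We claim that $\deg(F,D,0)\ne0$.

The derivative of $\mathcal H\circ j$ at $0$ has a left inverse $K$ with $\|K\|\le1/\gamma'$. Extend $\psi=K\hat{\mathcal O}$ continuously from the compact set $F(D)$ to $\mathbb R^r$. Then
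$$|\psi(F(\zeta))-\zeta|\le(\gamma/\gamma'+o(1))|\zeta|\qquad(\zeta\to0).$$
On a small ball $D'$, the map $\psi\circ F$ therefore vanishes only at $0$ and has degree one. Leray's product formula [14, Thm. 5.1] states that
$$\deg(\psi\circ F,D',0)=\sum_\Omega\deg(F,D',\Omega)\deg(\psi,\Omega,0),$$
where $\Omega$ runs over the bounded components of $\mathbb R^r\setminus F(\partial D')$.

For some $\Omega$ both factors are nonzero. This component contains a zero of $\psi$ and lies in $F(D')$, so that zero is $F(0)=0$. Hence $\deg(F,D',0)\ne0$, and the claim follows by excision.

In (a), the map $\hat{\mathcal C}\circ j_1$ has the same degree as $F$. It therefore has a zero, and there the ROM output vanishes. In (b), the path avoids $\hat{\mathcal C}(j_a(\partial D))$ for all $a$. By homotopy invariance, $\hat{\mathcal C}\circ j_1$ has nonzero degree at each point of the path. ∎

### 2.3. Linear Hankel-norm approximation

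Take $(A,B,C)$ balanced, with rows $b_i^\top$ of $B$ and columns $c_i$ of $C$. The Lyapunov equations give the standard parametrization (see [15])
$$a_{ii}=-\frac{|b_i|^2}{2\sigma_i}=-\frac{|c_i|^2}{2\sigma_i},\qquad a_{ij}=\frac{\sigma_jb_i^\top b_j-\sigma_ic_i^\top c_j}{\sigma_i^2-\sigma_j^2}\quad(i\ne j).\tag{4}$$
In particular $|b_i|=|c_i|>0$, since otherwise $A$ would have a zero row. A tilde denotes the two-sided Laplace transform, so that
$$\tilde v(\lambda)=\sigma^{-1/2}B^\top(-\lambda I-A^\top)^{-1}\mathbf e_{r+1},\qquad \tilde w(\lambda)=\sigma^{-1/2}C(\lambda I-A)^{-1}\mathbf e_{r+1}.$$
Our first condition concerns these vectors.

**(Z)** $\tilde v(\lambda)\ne0$ for $\operatorname{Re}\lambda\le0$, and $\tilde w(\lambda)\ne0$ for $\operatorname{Re}\lambda\ge0$.

Write $b=b_{r+1}$ and $c=c_{r+1}$. Let $A_{11},B_1,C_1$ and the Gramian $\Sigma_1$ be obtained by deleting state $r+1$, and put $\Gamma=\Sigma_1^2-\sigma^2I$. For a $p\times m$ matrix $U$, define
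$$A_*=\Gamma^{-1}(\sigma^2A_{11}^\top+\Sigma_1A_{11}\Sigma_1-\sigma C_1^\top UB_1^\top),$$
$$B_*=\Gamma^{-1}(\Sigma_1B_1+\sigma C_1^\top U),\qquad C_*=C_1\Sigma_1+\sigma UB_1^\top,$$
$$R(\lambda)=C(\lambda I-A)^{-1}B-C_*(\lambda I-A_*)^{-1}B_*+\sigma U.$$

**Theorem 2** ([3, Thm. 6.3]). *Let $m=p$, and let $U$ be orthogonal with $b=-U^\top c$. Then $A_*$ has $r$ eigenvalues in the open left half-plane and the rest in the open right half-plane. Moreover, $R/\sigma$ is unitary on the imaginary axis.*

For arbitrary $m$ and $p$, we use the rank-one matrix $U=-cb^\top/|c|^2$. Pad the system with $p$ zero inputs and $m$ zero outputs, and apply Theorem 2 to the orthogonal matrix
$$\begin{bmatrix}U&I-UU^\top\\ I-U^\top U&-U^\top\end{bmatrix}.$$
Taking the upper left block shows that, for our $U$, the eigenvalue count still holds and $\|R(i\omega)\|\le\sigma$. We call the stable part $(\hat A,\hat B,\hat C)$ of $(A_*,B_*,C_*)$ the *central approximant*. Locally, it can be realized continuously in $(A,B,C)$.

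Put $E=\mathcal H_1-\hat{\mathcal H}_1$. The transform of $Eu$ is the orthogonal projection of $R\tilde u$ onto the transforms of elements of $\mathcal Y$. Hence $\|E\|\le\sigma$, and
$$\|Eu\|=\sigma\|u\|\quad\Longrightarrow\quad \widetilde{Eu}=R\tilde u\ \text{ and }\ |R\tilde u|=\sigma|\tilde u|\ \text{ on } i\mathbb R.\tag{5}$$

**Definition 2.** A stable linear system of order $r$ is a *strict approximant* if $\|E\|=\sigma$ and the second singular value of $E$ is smaller than $\sigma$.

**Lemma 3.** *Let $(\hat A,\hat B,\hat C)$ be stable of order $r$, with $\|E\|\le\sigma$.*

*(a) It is minimal, $\hat{\mathcal C}_1v=0$, and $\hat{\mathcal O}_1^*w=0$. In particular $Ev=\sigma w$ and $E^*w=\sigma v$.*

*(b) Under (Z), the following maps, defined on $\mathbb R^{r\times m}$ and $\mathbb R^{p\times r}$, are onto $\mathbb R^r$:*
$$\mathcal PX=\int_{-\infty}^0e^{-\hat At}Xv(t)\,dt,\qquad \mathcal QY=\int_0^\infty e^{\hat A^\top t}Y^\top w(t)\,dt.$$

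*(c) Under (Z), the central approximant is strict.*

*Proof.* (a) The rank of $\hat{\mathcal H}_1$ is $r$, since a smaller rank would force $\|E\|\ge\sigma_r$. Its kernel contains a unit vector $u\in\operatorname{span}(v_1,\dots,v_{r+1})$. Then $\|\mathcal H_1u\|\le\sigma$, so $u=\pm v$. The same argument applies to the adjoint.

(b) A vector $q$ is orthogonal to the range of $\mathcal P$ exactly when $\int e^{-\hat A^\top t}q\,v(t)^\top dt=0$. These vectors form an $\hat A^\top$-invariant subspace. If it were nonzero, its complexification would contain an eigenvector with eigenvalue $\lambda$, and then $\tilde v(\lambda)=0$. This contradicts (Z). The argument for $\mathcal Q$ is dual.

(c) We use maximizing vectors, as in the matrix Nehari theory [16, Ch. 14]. Let $\|Eu\|=\sigma\|u\|$. Then $u$ lies in the range of $E^*$, so $\tilde u$ is rational and strictly proper.

Since $R(\infty)$ has rank one, $R(i\omega)$ has at most one singular value equal to $\sigma$ for large $|\omega|$. By (5), $\tilde u$ and $\tilde v$ are parallel there. Hence $\tilde u=\vartheta\tilde v$ for a scalar rational function $\vartheta$, and $\widetilde{Eu}=\sigma\vartheta\tilde w$.

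By (Z), the first identity excludes poles of $\vartheta$ in the closed left half-plane, and the second excludes them in the closed right half-plane. So $\vartheta$ is a polynomial. Since $b\ne0$, the vector $\tilde v$ decays exactly like $1/\lambda$, and $\vartheta$ must be constant. Thus $u$ is a multiple of $v$. ∎

## 3. Main result: the exact optimal reduction error

We first prove the lower bound. It holds for any numbers of inputs and outputs, and also for large $\rho$ as long as the stated hypotheses persist.

**Theorem 3.** *Let $\mathcal H$ be defined on $\mathcal B_\rho$. Suppose that (2) holds for $|z|\le\rho$, with minimum-energy inputs $u^\star(z)$ that are $C^1$ in $z$. Suppose that for some constant $\Lambda$,*
$$\sigma_{r+1}^2(s)+s\,\sigma_{r+1}(s)\sigma_{r+1}'(s)\le\Lambda\le\sigma_i^2(s)\qquad(i\le r,\ |s|\le\rho).\tag{6}$$
*Then $\varepsilon_r(\rho)\ge\bar\sigma(\rho)$. These hypotheses hold for all sufficiently small $\rho$.*

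*Proof.* By (6), the function $t^2(\sigma_{r+1}^2(t)-\Lambda)$ is nonincreasing in $|t|$ on each half-axis. In particular $\sigma_{r+1}^2(t)\le\Lambda$.

Suppose that a ROM has error $\gamma<\sigma_{r+1}(s)$ for some $0<|s|\le\rho$. For $\zeta\in\mathbb R^r$ with $|\zeta|\le|s|$, put
$$j(\zeta)=u^\star(\zeta,0,\dots,0),\qquad j_1(\zeta)=u^\star(\zeta,t,0,\dots,0),\qquad t=\operatorname{sign}(s)\sqrt{s^2-|\zeta|^2}.$$
Lemma 2 applies with $\gamma'=\sqrt\Lambda$. Every $u=j_1(\zeta)$ has norm $|s|$, and (2) gives
$$\|\mathcal H(u)\|^2-\Lambda s^2\ge t^2(\sigma_{r+1}^2(t)-\Lambda)\ge s^2(\sigma_{r+1}^2(s)-\Lambda).$$
So $\|\mathcal H(u)\|>\gamma\|u\|$ on the image of $j_1$, which contradicts Lemma 2(a). The case $s=0$ follows by continuity. The last assertion follows from Lemma 1 and $\sigma_r>\sigma$. ∎

To attain the bound we need a second condition.

**(N)** Either $\sigma_{r+1}'(0)\ne0$, or the system is odd and $\sigma_{r+1}''(0)\ne0$.

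A *seed* is an analytic control-affine ROM $(\hat f,\hat g,\hat h)$ of order $r$ whose linearization is a strict approximant. In the second case of (N) we require it to be odd. Its nonlinear terms are otherwise arbitrary. Under (Z), the central approximant is itself a seed.

We write $\hat{\mathcal C}(u;X)$ and $\hat{\mathcal O}(\hat x;Y)$ for the operators of the seed after replacing $\hat g$ by $\hat g+X$ and $\hat h$ by $\hat h+Y\hat x$. Under (Z) and (N), every seed has a finite constant $M\ge1$ with the following properties.

- The maps $\mathcal K=(\mathcal H-\hat{\mathcal H})/\sigma$, $\hat{\mathcal C}(\cdot\,;\cdot)$ and $\hat{\mathcal O}(\cdot\,;\cdot)$ are defined on balls of radius $1/M$. They extend holomorphically to the corresponding complex balls, with bound $M$.
- The maps $\hat{\mathcal C}_1,\hat{\mathcal O}_1^*,\mathcal P,\mathcal Q$ have right inverses of norm at most $M$.
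- We have $\sigma\le M$ and $\sigma_r-\sigma\ge1/M$. Both $\sigma_{r+2}$ and the second singular value of $E$ are at most $(1-1/M)\sigma$.
- The nonzero derivative in (N) has modulus at least $\sigma/M$.

**Theorem 4.** *Let Assumption 1, (Z) and (N) hold, and fix a seed. There is $\rho_0>0$, depending only on $M$, such that $u_s$ and $\sigma_{r+1}(s)$ continue analytically from $s=0$ to $|s|\le\rho_0$, and*
$$\varepsilon_r(\rho)=\max_{|s|\le\rho}\sigma_{r+1}(s)\qquad\text{for all }0<\rho\le\rho_0.\tag{7}$$
*The infimum is attained. If $\theta$ is a maximizer in (7), then $(\hat f,\ \hat g+\Delta B,\ \hat h+\Delta C\hat x)$ is optimal for suitable matrices of size $O(\sigma|\theta|)$ that solve the $2r$ equations*
$$\hat{\mathcal C}(u_\theta;\Delta B)=0,\qquad d\hat{\mathcal O}(0;\Delta C)^*\,\mathcal H(u_\theta)=0.\tag{8}$$

**Remark 1.** The first equation in (8) says that the axis input returns the ROM to rest. The second says that the axis output is orthogonal to the linearized free outputs of the ROM.

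*Proof.* Call a map *$M$-analytic* if it is holomorphic on a complex ball about its base point, with radius and bound depending only on $M$. Inner products and adjoints are extended bilinearly. This class is closed under composition and, by Cauchy's estimates, under differentiation. It is also closed under taking implicit functions, provided the linearization has an inverse bounded in terms of $M$. If $G$ is $M$-analytic at $0$, then so is
$$Z\mapsto\frac{G(\sigma Z)-G(0)}{\sigma}=\int_0^1dG(t\sigma Z)Z\,dt.\tag{9}$$

In this proof, "small" and $O(\cdot)$ depend only on $M$. For small $s$, the scaled maps are holomorphic and bounded for $\|\nu\|<2$. In the second case of (N), they are even in $s$, and so are the implicit functions constructed from them.

*Step 1: the axis curve.* Consider the following equations for $(\nu,y,\xi,\pi,\ell)\in\mathcal U\times\mathcal Y\times\mathbb R^r\times\mathbb R^r\times\mathbb R$:
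$$\begin{aligned}
\mathcal K^s(\nu)+\hat{\mathcal O}^{\sigma s}(\xi)&=y, &\qquad d\mathcal K^s(\nu)^*y+d\hat{\mathcal C}^s(\nu)^*\pi&=\ell\nu,\\
\hat{\mathcal C}^s(\nu)&=\sigma\xi, & d\hat{\mathcal O}(\sigma s\xi)^*y&=\sigma\pi,\qquad\langle\nu,\nu\rangle=1.
\end{aligned}\tag{10}$$
Eliminating $\xi$ and $\pi$ turns the first row into $\mathcal H^s(\nu)=\sigma y$ and $d\mathcal H^s(\nu)^*y=\sigma\ell\nu$. The extra unknowns serve to avoid division by $\sigma$.

By Lemma 3(a), the point $(v,w,0,0,1)$ solves (10) at $s=0$. The linearized equations there are
$$\begin{aligned}
\mathcal K_1\nu+\hat{\mathcal O}_1\xi-y&=\beta_1, &\qquad \mathcal K_1^*y+\hat{\mathcal C}_1^*\pi-\nu-\ell v&=\beta_2,\\
\hat{\mathcal C}_1\nu-\sigma\xi&=\beta_3, & \hat{\mathcal O}_1^*y-\sigma\pi&=\beta_4,\qquad 2\langle v,\nu\rangle=\beta_5.
\end{aligned}$$
Shifting $\nu$ and $y$ by means of the right inverses reduces them to the case $\beta_3=\beta_4=0$. With $T=\mathcal H_1/\sigma$, they then become
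$$T\nu-y=\beta_1,\qquad T^*y-\nu-\ell v=\beta_2,\qquad 2\langle v,\nu\rangle=\beta_5.$$

In the Schmidt bases, each index $i\ne r+1$ gives a symmetric $2\times2$ block with eigenvalues $\sigma_i/\sigma\pm1$. These have modulus at least $M^{-2}$. The index $r+1$ gives a fixed invertible $3\times3$ block, and on the kernels of $T$ and $T^*$ the operator is $-I$. So $(\nu,y,\ell)$ exists, is unique, and is $O(\|\beta\|)$. The first two linearized equations then bound $\xi$ and $\pi$, because $\|\mathcal K_1\|=1$ and the maps $\hat{\mathcal O}_1,\hat{\mathcal C}_1^*$ have left inverses of norm at most $M$.

Hence (10) has an $M$-analytic solution $(\nu_s,y_s,\xi_s,\pi_s,\ell_s)$. By Lemma 1 and local uniqueness,
$$u_s=s\nu_s,\qquad\sigma_{r+1}(s)=\sigma\|y_s\|$$
near $s=0$. These formulas give the asserted continuation.

*Step 2: correcting the seed.* Put $\Delta B=\sigma X$ and $\Delta C=\sigma Y$. By the second row of (10), the scaled form of (8) is
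$$\xi_\theta+\frac{\hat{\mathcal C}^\theta(\nu_\theta;\sigma X)-\hat{\mathcal C}^\theta(\nu_\theta;0)}{\sigma}=0,\qquad
\pi_\theta+\frac{\big[d\hat{\mathcal O}(0;\sigma Y)-d\hat{\mathcal O}(\sigma\theta\xi_\theta;0)\big]^*y_\theta}{\sigma}=0.$$
The left sides are $M$-analytic by (9). At $\theta=0$ they equal $\mathcal PX$ and $\mathcal QY$. Restricting $X$ and $Y$ to the ranges of the right inverses, we obtain $M$-analytic solutions $X_\theta,Y_\theta$ with $X_0=0$ and $Y_0=0$. Let $\hat{\mathcal H}(\cdot\,;\theta)$ be the Hankel operator of the corrected model.

*Step 3: the error of the corrected model.* Define
$$J(s,\theta,\nu)=\sigma^{-2}\|\mathcal H^s(\nu)-\hat{\mathcal H}^s(\nu;\theta)\|^2
=\Big\|\mathcal K^s(\nu)-\frac{\hat{\mathcal H}^s(\nu;\theta)-\hat{\mathcal H}^s(\nu;0)}{\sigma}\Big\|^2 .$$
By (9), $J$ extends holomorphically to small $(s,\theta)$ and $\|\nu\|<2$, with a bound depending only on $M$.

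Let $\mu(s,\theta)$ be the supremum of $J$ over the hemisphere $\|\nu\|=1$, $\langle\nu,v\rangle\ge0$. Every input has the form $s\nu$ with $s$ real and $\nu$ in this hemisphere. Therefore
$$\|\mathcal H-\hat{\mathcal H}(\cdot\,;\theta)\|_\rho^2=\sigma^2\sup_{0<|s|\le\rho}\mu(s,\theta).\tag{11}$$

Write $\nu=\sqrt{1-\|\zeta\|^2}\,v+\zeta$ with $\zeta\perp v$. Then
$$J(0,0,\nu)=1-\|\zeta\|^2+\|\mathcal K_1\zeta\|^2 .$$
By strictness, this quadratic function of $\zeta$ has Hessian at most $-2/M$. The function $J(s,\theta,\cdot)$ differs from it by $O(|s|+|\theta|)$, uniformly on the hemisphere and in $C^2$ on $\|\zeta\|\le\frac12$.

For small $(s,\theta)$, it is therefore strongly concave on $\|\zeta\|\le\frac12$, and outside this ball it is smaller than at $\zeta=0$. The implicit function theorem provides an $M$-analytic critical point. This is the only critical point in the ball, and it is the global maximizer. In particular, $\mu$ is $M$-analytic.

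Now take $s=\theta$ and $\nu=\nu_\theta$. Step 2 gives $\hat{\mathcal H}^\theta(\nu_\theta;\theta)=0$ and $d\hat{\mathcal H}^\theta(\nu_\theta;\theta)^*y_\theta=0$. So $\nabla_\nu J=2\ell_\theta\nu_\theta$, and $\nu_\theta$ is the critical point just found. Consequently,
$$\mu(\theta,\theta)=\sigma_{r+1}^2(\theta)/\sigma^2.\tag{12}$$

Since $v$ is a critical point of $J(0,0,\cdot)$ on the sphere,
$$\partial_\theta\mu(0,0)=\partial_\theta J(0,0,v)=-\frac2\sigma\,\partial_\theta\langle w,\hat{\mathcal H}^0(v;\theta)\rangle\big|_{\theta=0}.$$
By Lemma 3(a), the inner product equals $\sigma^2\langle\mathcal QY_\theta,\mathcal PX_\theta\rangle$. Both factors vanish at $\theta=0$, so $\partial_\theta\mu(0,0)=0$. Differentiating (12) now gives $\partial_s\mu(0,0)=2\sigma_{r+1}'(0)/\sigma$.

In the first case of (N), this number has modulus at least $2/M$. For small arguments, $\mu(\cdot,\theta)$ and $\sigma_{r+1}(\cdot)$ are therefore strictly monotone in the same direction. Take $\theta=\rho\operatorname{sign}\sigma_{r+1}'(0)$. Both functions are maximal on $[-\rho,\rho]$ at $s=\theta$. By (11) and (12), the error is exactly $\sigma_{r+1}(\theta)=\bar\sigma(\rho)$.

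In the second case of (N), all these functions are $M$-analytic in $s^2$ and $\theta^2$. The same computation in these variables gives $\partial_{s^2}\mu(0,0)=\sigma_{r+1}''(0)/\sigma$. We conclude as before, with $\theta=\pm\rho$ if $\sigma_{r+1}''(0)>0$ and $\theta=0$ otherwise.

*Step 4: the lower bound.* Theorem 3 gives the reverse inequality for small $\rho$. It remains to obtain it on a range depending only on $M$.

Let $\mathcal V=\operatorname{span}(v_1,\dots,v_r)$. For $\zeta\in\mathcal V$ and $a\ge0$ with $\|\zeta\|^2+a^2=1$, put
$$\Psi_s(\zeta,a)=\|\mathcal H^s(\nu)\|^2-\sigma_{r+1}^2(s),\qquad \nu=\frac{\zeta+a\nu_s}{\|\zeta+a\nu_s\|}.$$
We have $\Psi_0\ge(\sigma_r^2-\sigma^2)\|\zeta\|^2\ge M^{-2}\|\zeta\|^2$. The difference $\Psi_s-\Psi_0$ is $O(|s|)$ in $C^2$ on this hemisphere. By Step 1, it vanishes together with its gradient at the pole $\zeta=0$. It is therefore $O(|s|)\|\zeta\|^2$, so $\Psi_s\ge0$ for small $s$.

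Also, $\|\mathcal H(u)\|\ge(\sigma_r-O(|s|))\|u\|\ge\sigma_{r+1}(s)\|u\|$ on the ball of radius $|s|$ in $\mathcal V$. The inputs $s\nu$ form a hemisphere with the same boundary as this ball. Lemma 2(a) thus excludes an error below $\sigma_{r+1}(s)$ whenever $0<|s|\le\rho$. This proves (7). ∎

For a linear seed, equations (8) are linear, which gives an explicit construction.

**Corollary 1.** *Let Assumption 1, (Z) and (N) hold, let $(\hat A,\hat B,\hat C)$ be the central approximant, and let $\rho$ be sufficiently small. Let $\theta$ be a maximizer in (7). Let $B_\theta$ and $C_\theta$ be the matrices nearest to $\hat B$ and $\hat C$ in the Frobenius norm such that*
$$\int_{-\infty}^0e^{-\hat At}B_\theta\,u_\theta(t)\,dt=0,\qquad\int_0^\infty e^{\hat A^\top t}C_\theta^\top\,\mathcal H(u_\theta)(t)\,dt=0 .$$
*Then the linear system $(\hat A,B_\theta,C_\theta)$ is optimal on $\mathcal B_\rho$ among all ROMs of order $r$.*

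*Proof.* After division by $\theta$, both constraint maps are analytic in $\theta$, and they are onto by Lemma 3(b). The minimum-norm corrections are therefore analytic and vanish at $\theta=0$. For an odd system they are even in $\theta$. Step 3 uses only these properties and the constraints. ∎

**Remark 2.** The construction uses $\Phi$ only through the curve $\Phi(s\mathbf e_{r+1})=\mathcal C(u_s)$. By Step 1, this curve is unique up to the sign of $s$, although $\Phi$ is not unique for $n\ge3$ [9]. Under (Z) and (N), the coefficients of $\sigma_{r+1}^2(\cdot)$ computed in [9] thus determine the entire expansion of the optimal error in $\rho$.

## 4. Analysis of the genericity and the limits of the identity

Section 4.1 shows that (Z) and (N) are generic when $m,p\ge2$. Section 4.2 shows that for $m=1$ the identity itself fails on an open set.

We use two consequences of the strict total positivity of the Cauchy kernel [17]. Let $0<\alpha_1<\dots<\alpha_n$. First, the matrix $[1/(\alpha_i+\alpha_j)]$ has simple positive eigenvalues. The eigenvector of the $k$th largest has exactly $k-1$ sign changes, and its first and last entries are nonzero. Second, for $x\ne0$, the function $\sum_jx_j/(\lambda+\alpha_j)$ has no more positive zeros than $x$ has sign changes.

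### 4.1. Genericity of the hypotheses

**Proposition 1.** *Let $m,p\ge2$. Among the linearizations satisfying Assumption 1, condition (Z) holds on an open set of full measure. For each such linearization, (N) holds outside a hyperplane in the space of quadratic coefficients of (1). Among odd systems, it holds outside a hyperplane in the space of cubic coefficients.*

Here degrees are counted jointly in $(x,u)$.

*Proof.* The function $(1+\lambda)\tilde w(\lambda)$ is continuous on the compactified right half-plane and is nonzero at infinity. The analogous statement holds for $\tilde v$. Hence (Z) is open.

Every linearization is obtained from (4) by a similarity. The parameters $(\sigma_i,b_i,c_i)$ and the similarity have total dimension $n^2+n(m+p)$, which is the dimension of the space of triples. It therefore suffices to show that (Z) fails only on a null set of parameters. By duality we consider only $\tilde w$.

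Form the resultant of the first two entries of $C\operatorname{adj}(\lambda I-A)\mathbf e_{r+1}$, regarded as polynomials of degree $n-1$. It vanishes if $\tilde w$ has a zero in the closed right half-plane. After clearing the denominators in (4), it is polynomial in the $\sigma_i$ and analytic in the pairs $(b_i,c_i)$. Each pair ranges over the manifold $|b_i|=|c_i|>0$, which is connected because $m,p\ge2$. So it suffices to find one nonzero value, with the $\sigma_i$ distinct but in any order.

Take $A=-\operatorname{diag}(\alpha_i)$. Let the first two rows of both $C$ and $B^\top$ be $(1,\dots,1)$ and $(\eta,0,\dots,0)$, and let the other rows be zero. The two Gramians coincide and have positive entries. For small $\eta\ne0$ their eigenvalues are distinct. Balance by an orthogonal matrix that puts the Perron vector $x$ in position $r+1$. The two polynomials are
$$\sum_ix_i\prod_{j\ne i}(\lambda+\alpha_j)\qquad\text{and}\qquad\eta x_1\prod_{j\ge2}(\lambda+\alpha_j).$$
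Since all $x_i>0$, they have degree $n-1$ and no common root.

For (N), Lemma 1 gives $\sigma_{r+1}'(0)=\langle w,\mathcal H_2(v)\rangle$, which is linear in the quadratic coefficients. For an odd system, the same differentiation in the variable $s^2$ gives $\sigma_{r+1}''(0)=2\langle w,\mathcal H_3(v)\rangle$, which is linear in the cubic coefficients.

It remains to show that these functionals are nonzero. The components of $x(t)=e^{At}\mathcal C_1v$ span a nonzero space that is invariant under differentiation. So $l(x(t))=e^{\lambda t}$ for some complex linear form $l$ and some $\operatorname{Re}\lambda<0$. By (Z),
$$\int_0^\infty w(t)\,l(x(t))^k\,dt=\tilde w(-k\lambda)\ne0\qquad(k=2,3).$$
Adding the real or imaginary part of $l(x)^k$ to a suitable output therefore changes $\langle w,\mathcal H_k(v)\rangle$. ∎

### 4.2. Failure for single-input systems

If $m=1$, then $\mathcal P$ is a square matrix with $\mathcal P\hat B=0$, so (Z) never holds. The next theorem shows that no other construction can give a generic identity in this case.

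**Theorem 5.** *Let $m=1$, $p\ge1$ and $1\le r<n$. There is a nonempty open set of linear and quadratic coefficients such that every analytic system (1) with these coefficients satisfies Assumption 1 and*
$$\liminf_{\rho\to0}\frac{\varepsilon_r(\rho)-\bar\sigma(\rho)}{\rho}>0 .$$

The linear error now attains its norm on a space of dimension at least $r+1$. A ROM cannot be adjusted independently on all these inputs, because its set of free outputs is invariant under the left shifts $(S_ty)(\tau)=y(t+\tau)$.

*Proof.* *Step 1: the extremal inputs.* Consider any single-input system satisfying Assumption 1, with its central approximant. For $q\in\mathbb R^r$, let $\phi_q(t)=q^\top e^{\hat At}\hat B$ for $t\ge0$ and $\phi_q(t)=0$ for $t<0$. Define
$$u(a,q)=av+\phi_q*v,\qquad y(a,q)=aw+\phi_q*w,\qquad Lq=\hat{\mathcal H}_1(\phi_q*v).$$
Since $\hat{\mathcal C}_1v=0$, the convolution $\phi_q*v$ vanishes for $t\ge0$. So $u(a,q)\in\mathcal U$. By controllability, we may choose the coordinates of the approximant so that $\|u(0,q)\|=|q|$.

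By (5), we have $R\tilde v=\sigma\tilde w$ and $|\tilde v|=|\tilde w|$ on $i\mathbb R$. Multiplying by $a+\tilde\phi_q$ gives $Eu=\sigma y$ and $\|y\|=\|u\|$, and hence $E^*y=\sigma u$. The range of $\hat{\mathcal H}_1$ is invariant under the shifts $S_t$ and orthogonal to $w$. It is therefore orthogonal to $y(a,q)$. Thus
$$\mathcal H_1u(a,q)=\sigma y(a,q)+Lq,\qquad\|\mathcal H_1u(a,q)\|^2=\sigma^2\|u(a,q)\|^2+\|Lq\|^2 .\tag{13}$$

The map $L$ is injective. Indeed, if $Lq=0$, then $\mathcal H_1^*\mathcal H_1u(0,q)=\sigma^2u(0,q)$, so $u(0,q)$ is a multiple of $v$. The strictly proper function $\tilde\phi_q$ is then constant, and $q=0$.

Let $\upsilon$ be the output of the approximant on the whole line under the input $v$. It vanishes for $t\ge0$. Since convolutions commute, $(Lq)(t)=\int_{-\infty}^0\phi_q(t-\tau)\upsilon(\tau)\,d\tau$. It follows that
$$S_tLq=Le^{\hat A^\top t}q.\tag{14}$$

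Finally, define a cubic form $\chi$ and a vector $k\in\mathbb R^r$ by
$$\chi(a,q)=\langle y(a,q),\mathcal H_2(u(a,q))\rangle=\sigma_{r+1}'(0)\,a^3+a^2k^\top q+(\text{terms of degree at most one in }a).$$
We will prove that
$$\liminf_{\rho\to0}\frac{\varepsilon_r(\rho)-\sigma}{\rho}\ge\frac{\kappa|k|}{16}.\tag{15}$$
Here $\kappa\in(0,\frac12)$ is subject to three smallness conditions below. They involve only the linearization and can be met uniformly in a neighborhood of it.

Let $\beta>0$, and suppose that along a sequence $\rho\to0$ there are ROMs with error at most $\sigma+\beta\rho$ on $\mathcal B_\rho$. The constants in $O(\cdot)$ may depend on the system and on $\beta$, but not on the ROM. We restrict to $|a|,|q|\le\frac12$, so that $\|u(a,q)\|\le1$. Put $\hat y(a,q)=\hat{\mathcal H}(\rho u(a,q))/\rho$.

*Step 2: reaching the states of a free trajectory.* By (13), there is $\delta>0$, depending only on the linearization, such that for small $\rho$,
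$$\|\hat y(a,q)\|\ge\|\mathcal H_1u\|-\sigma\|u\|-O(\rho)\ge\delta\qquad\text{when }|q|=\tfrac12 .$$
Require $2\sigma_1\kappa<\delta$. Fix $q_0$ with $|q_0|=\kappa$, and put $\hat y_0=\hat y(0,q_0)$. For small $\rho$ and all $\vartheta\in[0,1]$, we have $\|\hat y(0,\vartheta q_0)\|\le2\sigma_1\kappa$.

Consider the path $\vartheta\mapsto\hat{\mathcal C}(\rho u(0,\vartheta q_0))$, followed by the free ROM trajectory from its endpoint. Along this path $\|\hat{\mathcal O}\|<\rho\delta$. By (13), Lemma 2(b) applies to $j(\zeta)=u(0,\zeta)$ on $|\zeta|\le\rho/2$, with the homotopy that adds multiples of $\rho av$. So for every $t\ge0$ and $|a|\le\frac12$, there is $q_{t,a}$ with $|q_{t,a}|\le\frac12$ and
$$\hat y(a,q_{t,a})=S_t\hat y_0 .$$
We take $q_{0,0}=q_0$.

*Step 3: the free output is nearly linear.* For $q=q_{t,a}$, write the scaled output error as $\sigma y(a,q)+d$, where
$$d=Lq-S_t\hat y_0+\rho\mathcal H_2(u(a,q))+O(\rho^2).$$
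Put $\eta(t)=\langle w,S_t\hat y_0\rangle$. Expanding $\|\sigma y+d\|^2\le(\sigma+\beta\rho)^2\|u\|^2$ gives
$$\frac{\|d\|^2}{2\sigma}+\rho\,[\chi(a,q)-\beta]\le a\eta(t)+\int_0^\infty\phi_q(\tau)\eta(t+\tau)\,d\tau+O(\rho^2).\tag{16}$$

Let $N=\sup_t|\eta(t)|$, so that $N\le\|\hat y_0\|\le2\sigma_1\kappa$. Since $L$ is injective,
$$\|\phi_q\|_{L_1}\le K\|Lq\|\le K(\|d\|+\|\hat y_0\|)+O(\rho),$$
where $K$ depends only on the linearization. Choose $a=-\frac12\operatorname{sign}\eta(t)$ in (16) and maximize over $\|d\|$. This yields
$$\tfrac12|\eta(t)|\le\big(\tfrac12\sigma K^2N+K\|\hat y_0\|\big)N+O(\rho).$$
Require $\kappa$ to be so small that the bracket is at most $\frac14$. Then $N=O(\rho)$, and (16) gives $\|d\|=O(\rho^{1/2})$ uniformly in $(t,a)$.

Hence $S_t\hat y_0=Lq_{t,a}+O(\rho^{1/2})$. Put $q(t)=e^{\hat A^\top t}q_0$. Comparing with the case $(t,a)=(0,0)$ and using (14), we obtain $q_{t,a}=q(t)+O(\rho^{1/2})$. So (16) becomes
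$$\rho\,[\chi(a,q(t))-\beta]\le a\eta(t)+\int_t^\infty\phi_{q_0}(\tau)\eta(\tau)\,d\tau+O(\rho^{3/2})\tag{17}$$
for all $t\ge0$ and $|a|\le\frac12$.

*Step 4: eliminating the ROM.* The ROM enters (17) only through $\eta$. Choose $\omega>0$ such that $\hat A+\omega I$ is asymptotically stable, and set
$$\bar a(t)=-\omega^{-1}(2e^{\omega t}-1)\phi_{q_0}(t).$$
The last condition on $\kappa$ is that $|\bar a|\le\frac12$ whenever $|q_0|=\kappa$.

Integrate (17) with $a=\bar a(t)$ against $\omega e^{-\omega t}dt$. Then add the average of (17) at $t=0$ over $a=\pm a_0$, where $a_0\in\{0,\frac12\}$. The total coefficient of $\phi_{q_0}(t)\eta(t)$ is
$$-(2-e^{-\omega t})+(1-e^{-\omega t})+1=0 .$$
Dividing by $\rho$ and passing to the limit gives
$$I(a_0):=\frac{\chi(a_0,q_0)+\chi(-a_0,q_0)}2+\int_0^\infty\omega e^{-\omega t}\chi(\bar a(t),q(t))\,dt\le2\beta .$$
Replacing $q_0$ by $-q_0$ changes the sign of $I$, because $\chi$ is a cubic form. So $|I(a_0)|\le2\beta$. Since $I(\frac12)-I(0)=\frac14k^\top q_0$, taking $q_0$ parallel to $k$ proves (15).

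*Step 5: an open set of systems.* We have $\bar\sigma(\rho)=\sigma+|\sigma_{r+1}'(0)|\rho+O(\rho^2)$. Both $|k|$ and $|\sigma_{r+1}'(0)|$ are continuous in the linear and quadratic coefficients. By (15), it suffices to find one system with $\sigma_{r+1}'(0)=0$ and $k\ne0$.

Take linear dynamics with $A=-\operatorname{diag}(\alpha_i)$ and $B=(1,\dots,1)^\top$, where $1<\alpha_1<\dots<\alpha_n<2$. Let the first row of $C$ be $B^\top$ and the other rows be zero. We identify outputs with their first component. Both Gramians equal $[1/(\alpha_i+\alpha_j)]$, so Assumption 1 holds. The eigenvector $x^\circ=\mathcal C_1v$ has $r$ sign changes, and $x_1^\circ x_n^\circ\ne0$.

The function $\tilde w(\lambda)=\sigma^{-1}\sum_jx_j^\circ/(\lambda+\alpha_j)$ satisfies $\tilde w(\alpha_i)=x_i^\circ$. It therefore has $r$ zeros in $(1,2)$ and no other positive zeros. In particular, $\tilde w(\alpha_i+\alpha_j)\ne0$.

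For $i\in\{1,n\}$, write $(\mathcal C_1u(a,q))_i=x_i^\circ(a+l_i(q))$ with $l_i$ linear. For $i,j\in\{1,n\}$, the output monomial $x_ix_j/[x_i^\circ x_j^\circ\tilde w(\alpha_i+\alpha_j)]$ contributes to $\chi$ the form
$$\chi_{ij}=(a+l_i(q))\,(a+l_j(q))\,(a+\tilde\phi_q(\alpha_i+\alpha_j)).$$
Choose the quadratic part of the output so that $\chi=\chi_{11}-2\chi_{1n}+\chi_{nn}$. The coefficient of $a^3$ vanishes. In the coefficient of $a^2$ the forms $l_i$ cancel, and the resolvent identity gives
$$k=2(\alpha_n-\alpha_1)^2\,(2\alpha_1I-\hat A)^{-1}\big((\alpha_1+\alpha_n)I-\hat A\big)^{-1}(2\alpha_nI-\hat A)^{-1}\hat B\ne0 .\qquad∎$$

## 5. Examples

The first example shows that Theorem 4 covers amplitudes at which every linear model is far from optimal. The second shows that (N) cannot simply be omitted.

Both have $n=m=p=2$, $r=1$ and $\dot x=-x+\sqrt2\,u$. In both, $\mathcal E_c=\frac12|x|^2$, $v_i=\sqrt2e^{t}\mathbf e_i$ and $w_i=\sqrt2e^{-t}\mathbf e_i$, so (Z) holds.

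### 5.1. An optimal model that must be nonlinear

For $0<\sigma\le\frac12$, let
$$y_1=\sqrt2\,(x_1+x_1^2+\sigma x_2^2),\qquad y_2=\sqrt2\,\sigma(x_2+x_2^2).$$
The Hankel singular values are $1$ and $\sigma$, and
$$2\mathcal E_o=x_1^2+\tfrac43x_1(x_1^2+\sigma x_2^2)+\tfrac12(x_1^2+\sigma x_2^2)^2+\sigma^2\big(x_2^2+\tfrac43x_2^3+\tfrac12x_2^4\big).$$
Minimizing on the circle $|x|=|s|$ near $(0,s)$ gives
$$\sigma_2^2(s)=\sigma^2\Big[1+\tfrac43s+\Big(1-\frac{4}{9(1-\sigma^2)}\Big)s^2+O(s^3)\Big].$$

Take the seed $\dot{\hat x}=-\hat x+\sqrt2u_1$, $\hat y=\sqrt2(\hat x+\hat x^2)\mathbf e_1$. Its operator $E$ has rank one, $\mathcal K$ does not depend on $\sigma$, and $\sigma_2'(0)=2\sigma/3$. So one constant $M$ serves for all $\sigma$. Theorem 4 gives $\varepsilon_1(\rho)=\sigma_2(\rho)=O(\sigma)$ for $\rho\le\rho_0$, with $\rho_0$ independent of $\sigma$.

The uncorrected seed has squared error $\sigma^2(1+\frac43\rho+\rho^2)$, so it is not optimal for small $\rho$. Every linear model, of any order, has error at least
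$$\frac{\|\mathcal H(\rho v_1)+\mathcal H(-\rho v_1)\|}{2\rho}=\frac{\rho}{\sqrt2}.$$
At fixed $\rho$, linear models thus lose an unbounded factor as $\sigma\to0$. The range of Corollary 1 shrinks with $\sigma$, while the range of (7) does not.

### 5.2. Constant singular value functions

Let $y=\sqrt2\,\mathrm{Rot}(x_2)\,(x_1,\tfrac12x_2)^\top$, where $\mathrm{Rot}(\varphi)$ is the rotation by the angle $\varphi$. Then $2\mathcal E_o=x_1^2+\frac14x_2^2$, so $\sigma_2(s)\equiv\frac12$. We claim that $\varepsilon_1(\rho)>\frac12$ for all small $\rho$.

Suppose instead that there are ROMs on $\mathcal B_\rho$ with errors $\gamma\to\frac12$. For small $\epsilon>0$, let $\hat y$ be either of the outputs $\hat{\mathcal H}(\pm\epsilon v_1)$. It lies within $\gamma\epsilon$ of $\pm\epsilon w_1$.

For $|\zeta|=\rho/2$ and $|s|\le\rho/2$, we have
$$\|\hat{\mathcal H}(\zeta v_1+sv_2)\|\ge\sqrt{\zeta^2+s^2/4}-\gamma\sqrt{\zeta^2+s^2}.$$
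This is bounded away from zero when $\gamma$ is near $\frac12$. By Lemma 2(b), for each $s=\pm\rho/2$ there is $\zeta$ with $\hat{\mathcal H}(\zeta v_1+sv_2)=\hat y$. Since $\|\mathcal H(\zeta v_1+sv_2)-\mathcal H(sv_2)\|=|\zeta|$, the error bound at this input gives
$$2\langle\mathcal H(sv_2),\hat y\rangle\ge(1-\gamma^2)\zeta^2-2|\zeta|\|\hat y\|-(\gamma^2-\tfrac14)s^2\ge-O(\epsilon^2)-(\gamma^2-\tfrac14)s^2 .$$

Add the inequalities for the two signs of $s$, and put
$$y_*=\mathcal H(sv_2)+\mathcal H(-sv_2)=-\sqrt2\,s\,e^{-t}\sin(se^{-t})\,\mathbf e_1 .$$
Use both choices of $\hat y$, let $\gamma\to\frac12$, divide by $\epsilon$, and let $\epsilon\to0$. This yields $|\langle y_*,w_1\rangle|\le\frac12\|y_*\|$. But $|\langle y_*,w_1\rangle|/\|y_*\|\to2\sqrt2/3$ as $\rho\to0$, which is a contradiction for small $\rho$.

## 6. Conclusion

We have identified the axis singular value functions as optimal model reduction errors. For analytic systems satisfying Assumption 1 and for small inputs, the maximum of $\sigma_{r+1}(\cdot)$ bounds the Hankel-norm error of every ROM of order $r$ from below. Under conditions (Z) and (N), which are generic with at least two inputs and two outputs, the bound is attained exactly. An optimal model needs only the linear theory and one axis of the input-normal/output-diagonal transformation. For single-input systems, shift invariance of the free outputs creates an additional obstruction, and the identity fails on an open set.

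Three questions remain open here. The first is whether the identity is generic for one output and several inputs. The second is the exact optimal error in the single-input case, for which (15) gives only a lower bound. The third is how far equality extends into the larger range of amplitudes covered by Theorem 3.
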